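# Memory in the effective dynamics of multiscale Langevin diffusions: a sharp threshold on the diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limits in law of stationary overdamped Langevin diffusions in $\mathbb R^d$ at a fixed temperature $\sigma$, along arbitrary sequences of smooth potentials. No periodicity, scale separation or bound on the amplitude is assumed. Every limit is a component of a reversible Markov process, and we ask how large the hidden component must be. Suppose that the limit has a constant diffusion matrix $\Sigma$, as measured by the moving average estimator. Then $\Sigma\le\sigma I$. If $\operatorname{tr}\Sigma>(d-1)\sigma$, finitely many hidden states per position suffice. If $\operatorname{tr}\Sigma>(d-c_d)\sigma$, where $c_d>0$ depends only on $d$, the limit is Markov. For $d\ge3$ the threshold $d-1$ is sharp: every component of a stationary, stochastically continuous, reversible Markov process with diffusive fourth moments, $\Sigma\le\sigma I$ and $\operatorname{tr}\Sigma\le(d-1)\sigma$ is a limit. This identifies all centred Gaussian limits for $d\ge3$. For instance, the sum of two independent isotropic Ornstein–Uhlenbeck processes in $\mathbb R^3$ with different rates is a limit if and only if its diffusion coefficient is at most $2\sigma/3$.

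**AMS subject classifications.** 60J60, 60F17, 35B27, 62M05, 31C25.

**Keywords.** Multiscale diffusions, homogenization, moving average, Markov property, hidden variables.

## 1 Introduction

Fix $\sigma>0$ and $d\ge1$. For $\varepsilon$ in a sequence tending to zero, consider in $\mathbb R^d$ the equation

$$\mathrm dX_t^\varepsilon=-\nabla V^\varepsilon(X^\varepsilon_t)\,\mathrm dt+\sqrt{2\sigma}\,\mathrm dW_t. \tag{1.1}$$

We assume only that $V^\varepsilon$ is smooth and that $\mu^\varepsilon\propto e^{-V^\varepsilon/\sigma}\mathrm dx$ is a probability measure. The process $(X^\varepsilon_t)_{t\in\mathbb R}$ is the stationary solution, which is reversible and ergodic. An *effective limit* is any limit in law of such processes in $\mathcal C^0(\mathbb R;\mathbb R^d)$.

When $V^\varepsilon=\alpha V_0+V_1(\cdot/\varepsilon)$ with $V_1$ periodic, the effective limit solves

$$\mathrm dX_t=-\alpha K\nabla V_0(X_t)\,\mathrm dt+\sqrt{2\Sigma}\,\mathrm dW_t,\qquad \Sigma=\sigma K, \tag{1.2}$$

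for a constant matrix $K\le I$. Its coefficients can be learned from subsampled data [17] or from filtered data [1, 8]. The notes [7] use the moving average $Z_t=\Delta^{-1}\int_{t-\Delta}^tX_s\,\mathrm ds$. In continuous time, their diffusion estimator [7, (4.28)] is

$$\widehat\Sigma_{\Delta,T}(X)=\frac{\Delta}{2T}\int_0^T\dot Z_t^{\otimes2}\,\mathrm dt=\frac1{2T\Delta}\int_0^T(X_t-X_{t-\Delta})^{\otimes 2}\,\mathrm dt. \tag{1.3}$$

Applied to $X^\varepsilon$, it returns $\sigma$ for very short windows and $\Sigma$ for intermediate ones [7, Figure 2].

These methods fit a Markov model. The justification is a structural hypothesis on $V^\varepsilon$, such as periodicity or local periodicity [12], although the fine structure of $V^\varepsilon$ is unknown. We ask which effective limits can occur without such a hypothesis. The answer is governed by the ratio of the two values returned by (1.3).

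**Definition 1.** A *hidden model* of a continuous process $X$ is a stationary, reversible, stochastically continuous Markov process $Y=(X,H)$ on $S=\mathbb R^d\times\mathsf H$, with $\mathsf H$ Polish, such that $\mathbb E|X_t-X_0|^4\le Ct^2$. It has *at most $N$ hidden states* if the law of $Y_0$ is carried by a Borel set with at most $N$ points above each $x\in\mathbb R^d$.

**Definition 2.** The process $X$ has *constant diffusion matrix* $\Sigma$ if, for every $T>0$, $\widehat\Sigma_{\Delta,T}(X)$ converges in probability to the deterministic matrix $\Sigma$ as $\Delta\to0$.

Every effective limit has a hidden model (Theorem 2.2). If it has constant diffusion matrix $\Sigma$, then $\Sigma\le\sigma I$. For processes with such a matrix, put $\tau=\operatorname{tr}\Sigma/\sigma\in[0,d]$. We prove the following, with $c_d,C_d>0$ depending only on $d$.

1. If $\tau>d-c_d$, every effective limit is Markov (Corollary 3.2).
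2. If $\tau>d-1$, every effective limit has a model with at most $C_d(\tau-d+1)^{-3d/2}$ hidden states (Corollary 3.2). For $d\ge3$ and $d-1<\tau<d-1+1/N$, some limits need $N$ states (Proposition 5.2).
3. If $\tau\le d-1$ and $d\ge3$, every process that has a hidden model is an effective limit (Theorem 4.1).

Theorems 3.1 and 4.1 also cover diffusion matrices that depend on the state. We do not optimize $c_d$ or the exponent $3d/2$, we do not describe all limits with $\tau>d-1$, and we claim no analogue of the third statement for $d=2$.

Memory effects in particular high-contrast media are classical [3, 18, 19]. The closest general result is due to Camar-Eddine and Seppecher [5], who determined the Mosco closure of diffusion energies in dimension three. There the reference measure is fixed and the conductivity is free. In (1.1) the single function $e^{-V^\varepsilon/\sigma}$ is both conductivity and mass, and this constraint creates the threshold.

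The number $(d-1)/d$ is the limit of the Hashin–Shtrikman upper bound [11], per unit mass, for one conducting phase of vanishing volume. Related restrictions on concentrating measures appear in [6] and in the proof of the vanishing mass conjecture [10]. Gáspár [9] constructs $1$-Lipschitz maps close to the identity that collapse a compact null set. Our auxiliary Lemma 3.3 is of the same kind, and we claim no priority for it. To our knowledge, the bound on hidden states and the matching realization theorem are new.

In the proofs we take $\sigma=1$, by rescaling time and potential. We write $\pi(x,h)=x$, and $|\nabla F|$ is the Frobenius norm.

## 2 Convergence analysis

Let $Y$ be a hidden model, $m$ the law of $Y_0$, and $P_t$ its symmetric semigroup on $L^2(m)$. Write $D_tu=u(Y_t)-u(Y_0)$ and $D_tX=X_t-X_0$. By the spectral theorem,

$$\mathcal E_t(u):=\frac1{2t}\mathbb E(D_tu)^2\ \uparrow\ \mathcal E(u)\qquad\text{as } t\downarrow0, \tag{2.1}$$

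where $\mathcal E$ is the Dirichlet form of $Y$. The first lemma defines a local version of the matrix $K$ in (1.2).

**Lemma 2.1.** *As $t\to0$, the functions $K_t(y)=(2\sigma t)^{-1}\mathbb E[(D_tX)^{\otimes2}\mid Y_0=y]$ converge weakly in $L^2(m)$ to a function $K$. If $X$ has constant diffusion matrix $\Sigma$, then $\sigma K=\Sigma$ almost everywhere.*

*Proof.* The fourth moment bound shows that $K_t$ is bounded in $L^2(m)$. Let $\psi$ be bounded, of finite energy, and zero for $|x|>R$. Such functions are dense in $L^2(m)$. Let $f$ be a bounded Lipschitz function of $x$ equal to $\xi\cdot x$ for $|x|\le R+1$. The fourth moment bound and reversibility give

$$\int\psi\,\xi\cdot K_t\xi\,\mathrm dm+O(t)=\frac1{2t}\mathbb E\Big[\frac{\psi(Y_0)+\psi(Y_t)}2(D_tf)^2\Big]=\mathcal E_t(f,\psi f)-\tfrac12\mathcal E_t(f^2,\psi).$$

The right-hand side converges, which proves the first claim.

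For bounded continuous $\psi$, set

$$\varpi(T)=\sup_{|s|\le T}\|\psi(Y_s)-\psi(Y_0)\|_{L^2}, \tag{2.2}$$

which tends to zero with $T$. For $\Delta\le T$, the Cauchy–Schwarz inequality gives

$$\Big|\mathbb E\big[\psi(Y_0)\widehat\Sigma_{\Delta,T}(X)\big]-\int\psi K_\Delta\,\mathrm dm\Big|\le C\varpi(T).$$

The estimator is bounded in $L^2$. Letting $\Delta\to0$ and then $T\to0$ proves the second claim. □

We shall use the Lyons–Zheng decomposition [14]. For a smooth Lipschitz function $v$, Itô's formula shows that $M=\sqrt2\int_0^t\nabla v(X^\varepsilon_s)\cdot\mathrm dW_s$ is a functional of the path. Let $\widetilde M$ be the same functional of the path reversed on $[0,t]$. The drift terms cancel in the difference, so

$$v(X_t^\varepsilon)-v(X_0^\varepsilon)=\tfrac12(M-\widetilde M). \tag{2.3}$$

In particular, $\mathbb E|X^\varepsilon_t-X^\varepsilon_0|^4\le Ct^2$ with $C$ depending only on $d$. Hence, for solutions of (1.1) and for effective limits, convergence of finite-dimensional distributions implies convergence in law.

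**Theorem 2.2.** *Let $X^\varepsilon\to X$ in law. There are a hidden model $Y$ of $X$ and Borel maps $\varphi^\varepsilon\colon\mathbb R^d\to\mathsf H$ such that, along a subsequence, the finite-dimensional distributions of $Y^\varepsilon=(X^\varepsilon,\varphi^\varepsilon(X^\varepsilon))$ converge to those of $Y$.*

*Proof.* The construction is in the spirit of the Ray–Knight compactification. Consider the countable set of formal expressions obtained from rational constants and the functions $\arctan x_i$ by sums, products and the symbols $P_t$, for rational $t>0$. Reading $P_t$ as the semigroup of $X^\varepsilon$ turns an expression $e$ into a function $e^\varepsilon$ on $\mathbb R^d$.

The semigroup decreases supremum norms and energies, and

$$\mathcal E(uv)^{1/2}\le\|u\|_\infty\mathcal E(v)^{1/2}+\|v\|_\infty\mathcal E(u)^{1/2}.$$

So there are constants $c_e$, independent of $\varepsilon$, with

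$$|e^\varepsilon|\le c_e,\qquad\mathbb E|e^\varepsilon(X_t^\varepsilon)-e^\varepsilon(X_s^\varepsilon)|^2\le c_e|t-s|. \tag{2.4}$$

Set $\mathsf H=\prod_e[-c_e,c_e]$ and $\varphi^\varepsilon=(e^\varepsilon)_e$. Along a subsequence, the finite-dimensional distributions of $Y^\varepsilon$ converge at rational times, and hence by (2.3) and (2.4) at all times. The limit $Y=(X,(H^e)_e)$ is stationary, reversible and stochastically continuous.

The algebraic relations between the coordinates pass to the limit. Thus the coordinates $H^e$ form, modulo null sets, a $\mathbb Q$-algebra of bounded functions that contains $1$ and generates the Borel $\sigma$-field. They are therefore dense in $L^2(m)$.

If $G$ is a bounded continuous function of finitely many $Y_s$ with $s\le0$, the Markov property of $X^\varepsilon$ gives in the limit

$$\mathbb E[H_t^e\,G]=\mathbb E[H_0^{P_te}\,G].$$

By density, $\mathbb E[g(Y_t)\mid Y_s,\ s\le0]$ is a function of $Y_0$ for every $g\in L^2(m)$ and rational $t>0$. Stochastic continuity extends this to all $t$. □

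Let $m^\varepsilon$ be the law of $Y^\varepsilon_0$. The next lemma replaces the variational formula for the homogenized matrix.

**Lemma 2.3.** *The model of Theorem 2.2 satisfies $K\le I$. Moreover, let $F^{\varepsilon,\ell}\colon\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz maps with $|F^{\varepsilon,\ell}(x)-x|\le L\ell$. Then, for every continuous $\psi\colon S\to[0,1]$,*

$$\int\psi\operatorname{tr}K\,\mathrm dm\le\liminf_{\ell\to0}\limsup_{\varepsilon\to0}\int\psi\,|\nabla F^{\varepsilon,\ell}(x)|^2\,\mathrm dm^\varepsilon. \tag{2.5}$$

*Proof.* Let $v$ be smooth and $L$-Lipschitz, and put $\psi_s=\psi(Y_s^\varepsilon)$. By (2.3) and reversibility,

$$\mathbb E\big[\psi_0\,(v(X_t^\varepsilon)-v(X_0^\varepsilon))^2\big]\le\mathbb E\big[\tfrac12(\psi_0+\psi_t)M^2\big].$$

By the Itô isometry and $\|M^2\|_{L^2}\le CL^2t$, the right-hand side is at most

$$2t\int\psi|\nabla v|^2\mathrm dm^\varepsilon+2L^2\int_0^t\|\psi_s-\psi_0\|_{L^2}\,\mathrm ds+CL^2t\,\|\psi_t-\psi_0\|_{L^2}.$$

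The resulting inequality extends to Lipschitz $v$ by mollification. As $\varepsilon\to0$, the limit of the last two terms is at most $CL^2t\varpi(t)$.

Taking $v=\xi\cdot x$, dividing by $2t$ and letting $t\to0$ gives $K\le I$. For (2.5), sum over the components of $F^{\varepsilon,\ell}$, whose increments differ from those of $X^\varepsilon$ by at most $2L\ell$. Then let $\varepsilon\to0$, $\ell\to0$ and $t\to0$, in this order. □

## 3 Effective limits above the threshold

This section shows that hidden states with fast diffusion exclude one another.

**Theorem 3.1.** *Let $d\ge1$. There are constants $C_d>0$ and $c_d\in(0,1)$ with the following property. Every effective limit has a hidden model with $K\le I$, and a Borel set $S_0\subset S$ of full measure, such that for every $x\in\mathbb R^d$*

$$\sum_{h:\,(x,h)\in S_0}\big(\operatorname{tr}K(x,h)-d+1\big)_+^{3d/2}\le C_d, \tag{3.1}$$

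*and at most one $h$ satisfies both $(x,h)\in S_0$ and $\operatorname{tr}K(x,h)>d-c_d$.*

To express this in terms of data, note that the ergodic theorem and Lemma 2.1 give, almost surely,

$$\bar\Sigma:=\lim_{\Delta\to0}\lim_{\varepsilon\to0}\lim_{T\to\infty}\widehat\Sigma_{\Delta,T}(X^\varepsilon)=\sigma\int K\,\mathrm dm. \tag{3.2}$$

Let $\mathfrak d(X)$ be the total variation distance between the law of $X$ and the law obtained by making past and future conditionally independent given $X_0$. It vanishes exactly when $X$ is Markov.

**Corollary 3.2.** *Every effective limit satisfies*

$$\mathfrak d(X)\le\frac2{c_d}\Big(d-\frac{\operatorname{tr}\bar\Sigma}\sigma\Big). \tag{3.3}$$

*Suppose in addition that $X$ has constant diffusion matrix $\Sigma$, and let $\tau=\operatorname{tr}\Sigma/\sigma$. If $\tau>d-1$, then $X$ has a model with at most $C_d(\tau-d+1)^{-3d/2}$ hidden states. If $\tau>d-c_d$, then $X$ is Markov.*

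Before the limit, different hidden states occupy disjoint subsets of $\mathbb R^d$, so they compete for volume. We show that a state with little volume must diffuse slowly, however $\mu^\varepsilon$ is distributed on it.

### 3.1 Test maps

We use two facts from optimal transport. Given probability densities $p$ and $q$ on $\mathbb R^d$, there is a convex function $v$ whose gradient pushes $p$ to $q$, and $\nabla v$ is unique $p$-almost everywhere [15]. Moreover, $p=q(\nabla v)\det\nabla^2v$ holds $p$-almost everywhere, where $\nabla^2v$ is the Alexandrov Hessian [16, Section 4].

**Lemma 3.3.** *Let $r,\theta>0$, and let $E\subset\mathbb R^d$ be compact with $|E|\le\theta$. There is a $1$-Lipschitz map $F\colon\mathbb R^d\to\mathbb R^d$ with $|F(x)-x|\le r$ and*

$$|\nabla F|^2\le d-1+C\theta^{2/d}r^{-2}\quad\text{a.e. on }E, \tag{3.4}$$

*where $C$ depends only on $d$.*

*Proof.* Choose a continuous, exponentially decaying $g>0$ with $g\ge1$ on $E$ and $\int g\le2\theta$. Let $\mathcal V$ be the set of convex $r$-Lipschitz functions vanishing at $0$. It is convex and compact for locally uniform convergence. For $v\in\mathcal V$, put

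$$p_v(y)=N_v^{-1}g(y+\nabla v(y)),\qquad N_v=\int g(y+\nabla v(y))\,\mathrm dy.$$

Since $p_v>0$, there is a unique $\mathcal Tv\in\mathcal V$ whose gradient pushes $p_v$ to the uniform law on the ball $B_r$.

If $v_k\to v$, then $\nabla v_k\to\nabla v$ almost everywhere, so $p_{v_k}\to p_v$ in $L^1$. The gradient of any limit point of $\mathcal Tv_k$ therefore pushes $p_v$ to the uniform law, and $\mathcal T$ is continuous. Let $v$ be a fixed point, given by the Schauder–Tychonoff theorem.

The proximal map $F=(\mathrm{id}+\partial v)^{-1}$ is $1$-Lipschitz, and $x-F(x)\in\partial v(F(x))\subset\bar B_r$. Since $F$ does not increase volumes, $N_v\le\int g\le2\theta$. Thus, outside a null set $\mathcal N$, the function $v$ is twice differentiable and

$$\det\nabla^2v(y)\ge\frac{|B_r|}{2\theta}\,g(y+\nabla v(y)).$$

By the area formula, $\det\nabla F=0$ almost everywhere on $F^{-1}(\mathcal N)$. At almost every other $x\in E$, with $y=F(x)$, we have

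$$x=y+\nabla v(y),\qquad\nabla F(x)=(I+\nabla^2v(y))^{-1}.$$

In both cases the smallest singular value of $\nabla F(x)$ is at most $(2\theta/|B_r|)^{1/d}$. The others are at most $1$. □

For sets that are not small we use a dual form of Allard's strong constancy argument [2]. Let $Q=[0,1]^d$.

**Lemma 3.4.** *There is $C_0$, depending only on $d$, such that for every compact $E\subset Q$ with $|E|\le2/3$ there is a Lipschitz field $\chi\colon Q\to\mathbb R^d$ satisfying*

$$|\nabla\chi|\le C_0,\qquad\operatorname{div}\chi\le-1\ \text{ a.e. on }E,\qquad\chi_i=0\ \text{ for }x_i\in\{0,1\}.$$

*Proof.* Extend $E$ by reflection to the torus $\mathbb R^d/2\mathbb Z^d$, with normalized measure. It suffices to find a periodic field with the first two properties. Averaging $R\chi(R\,\cdot)$ over $R=\operatorname{diag}(\pm1)$ then gives the third.

Suppose there is none. The convex weak-$*$ compact set $\{-\operatorname{div}\chi|_E:|\nabla\chi|\le C_0\}$ is then disjoint from $\{q\ge1\}$ in $L^\infty(E)$. Separating the two sets gives a probability density $\rho$, vanishing outside $E$, such that

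$$\Big|\int\rho\operatorname{div}\chi\Big|\le C_0^{-1}\|\nabla\chi\|_\infty\qquad\text{for all }\chi\in\mathcal C^1.$$

By the Hahn–Banach and Riesz theorems, $\nabla\rho=\operatorname{div}\mathfrak M$ for a matrix-valued measure $\mathfrak M$ of total variation at most $1/C_0$. After mollification at scale $r$, the function $\rho_r-1$ is a sum of second-order Riesz transforms of the entries of $\mathfrak M_r$. The weak $(1,1)$ inequality gives $|\{\rho_r<1/2\}|\le C/C_0$. Since $\rho_r\to0$ almost everywhere outside $E$, we obtain $1/3\le C/C_0$. This is false for large $C_0$. □

**Lemma 3.5.** *For each $\theta>0$ there are a constant $L$ and a bounded, upper semicontinuous, $\mathbb Z^d$-periodic function $b_\theta\ge0$ with the following property. For every compact $E\subset Q$ with $|E|\le\theta$, there is an $L$-Lipschitz map $F\colon Q\to\mathbb R^d$, equal to the identity on $\partial Q$, with $|\nabla F|^2\le b_\theta$ a.e. on $E$. The means $\beta(\theta)=\int_Qb_\theta$ satisfy*

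$$\beta(\theta)\le d-1+C\theta^{2/(3d)},\qquad\beta(2/3)<d. \tag{3.5}$$

*Proof.* Let

$$\zeta_r(x)=\prod_i\min\{1,\operatorname{dist}(x_i,\mathbb Z)/r\},\qquad\Gamma_r=\{x:\min_i\operatorname{dist}(x_i,\mathbb Z)\le r\}.$$

With $F_0$ from Lemma 3.3, the map $F=\mathrm{id}+\zeta_r(F_0-\mathrm{id})$ has a Lipschitz constant depending only on $d$. We may therefore take

$$b_\theta=d-1+C\theta^{2/d}r^{-2}+C\mathbf 1_{\Gamma_r}.$$

The choice $r=\theta^{2/(3d)}$ gives the first bound.

For $\theta=2/3$, use instead $F=\mathrm{id}+s\zeta_r\chi$, with $\chi$ from Lemma 3.4. Since $|\chi_i|\le C_0\operatorname{dist}(x_i,\mathbb Z)$, the function $\chi\cdot\nabla\zeta_r$ is bounded uniformly in $r$. Hence, almost everywhere on $E$,

$$|\nabla F|^2=d+2s\operatorname{div}(\zeta_r\chi)+s^2|\nabla(\zeta_r\chi)|^2\le d-2s+Cs\mathbf 1_{\Gamma_r}+Cs^2r^{-2}.$$

The mean of the right-hand side is less than $d$ if we choose first $r$ and then $s$ small. □

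### 3.2 Hidden states

*Proof of Theorem 3.1.* We use the model of Theorem 2.2. All cubes have sides parallel to the axes.

*Step 1.* Let $B\subset S$ be compact. Suppose that for every small $\ell$ there is an open set $O\supset B$ such that $E^\varepsilon=\{x:(x,\varphi^\varepsilon(x))\in O\}$ satisfies

$$\limsup_{\varepsilon\to0}|E^\varepsilon\cap Q'|<\theta\ell^d\quad\text{for every closed cube }Q'\text{ of side }\ell\text{ meeting }\pi B. \tag{3.6}$$

We claim that

$$\int_B\operatorname{tr}K\,\mathrm dm\le\beta(\theta)\,m(B). \tag{3.7}$$

By averaging over translations, choose a grid $a+\ell\mathbb Z^d$ whose faces are null for the law of $X_0$, and for which $b(x)=b_\theta((x-a)/\ell)$ satisfies $\int_Bb\,\mathrm dm\le\beta(\theta)m(B)$.

Finitely many cubes of this grid meet $\pi B$. For small $\varepsilon$, apply Lemma 3.5, rescaled, to a compact subset of $E^\varepsilon$ in each of them. Choose these subsets so that the part of $E^\varepsilon$ omitted from these cubes has $\mu^\varepsilon$-measure at most $\varepsilon$. Extending by the identity gives maps $F^{\varepsilon,\ell}$ as in Lemma 2.3.

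Let $O'$ be the part of $O$ above the interiors of these cubes. It is open, and $m(B\setminus O')=0$. For continuous $\psi\colon S\to[0,1]$, the portmanteau theorem gives

$$\begin{aligned}\limsup_{\varepsilon\to0}\int\psi|\nabla F^{\varepsilon,\ell}|^2\mathrm dm^\varepsilon&\le\int\psi b\,\mathrm dm+C\int_{S\setminus O'}\psi\,\mathrm dm\\&\le\beta(\theta)m(B)+C\|\psi-\mathbf 1_B\|_{L^1(m)},\end{aligned}$$

with $C$ independent of $\ell$ and $\psi$. Apply (2.5) and let $\psi\to\mathbf 1_B$ to obtain (3.7).

*Step 2.* Let $(O_j)$ be a countable base of $\mathsf H$. Along a further subsequence, $\mathbf 1_{\{\varphi^\varepsilon\in O_j\}}$ converges weakly-$*$ in $L^\infty(\mathbb R^d)$ to a function $\theta_j$, for every $j$. Let $\mathcal N$ be a Borel set of Lebesgue measure zero outside which every point is a Lebesgue point of all the $\theta_j$.

For rational $\theta>0$, put $G_\theta=\{\operatorname{tr}K>\beta(\theta)\}$. We claim that the sets

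$$G_\theta\cap\{x\in\mathcal N\},\qquad G_\theta\cap\{x\notin\mathcal N,\ h\in O_j,\ \theta_j(x)<\theta\} \tag{3.8}$$

are $m$-null. Otherwise one of them contains a compact set $B$ with $m(B)>0$.

In the first case, (3.6) holds with $O$ the preimage under $\pi$ of an open neighbourhood of $\pi B$ of volume less than $\theta\ell^d$. In the second case, shrink $B$ so that the average of $\theta_j$ is less than $\theta$ on all sufficiently small cubes meeting $\pi B$. Then (3.6) holds with $O=\mathbb R^d\times O_j$. In both cases (3.7) contradicts $B\subset G_\theta$.

*Step 3.* Let $S_0$ be the complement of the union of the sets (3.8), and choose $c_d\in(0,1)$ with $d-c_d\ge\beta(2/3)$. If $(x,h)\in S_0$ and $x\in\mathcal N$, then $\operatorname{tr}K(x,h)\le d-1$ by (3.5).

Now let $x\notin\mathcal N$, and let $(x,h_1),\dots,(x,h_N)$ be distinct points of $S_0$. Choose disjoint sets $O_{j_i}\ni h_i$. Then $\sum_i\theta_{j_i}(x)\le1$. Also $\operatorname{tr}K(x,h_i)\le\beta(\theta)$ for every rational $\theta>\theta_{j_i}(x)$. By (3.5),

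$$(\operatorname{tr}K(x,h_i)-d+1)_+^{3d/2}\le C_d\,\theta_{j_i}(x),$$

and summing proves (3.1). Finally, $\operatorname{tr}K(x,h_i)>d-c_d$ forces $\theta_{j_i}(x)\ge2/3$, which can happen for at most one $i$. □

*Proof of Corollary 3.2.* Given $X_0$, draw $H_0$ and $H_0'$ independently from the conditional law of the hidden variable. Generate the past from $(X_0,H_0)$ and the future from $(X_0,H_0')$. This produces the comparison law in the definition of $\mathfrak d$, so $\mathfrak d(X)\le\mathbb P(H_0\ne H_0')$. By Theorem 3.1 and Markov's inequality,

$$\mathbb P(H_0\neq H_0')\le2\,m(\operatorname{tr}K\le d-c_d)\le\frac2{c_d}\int(d-\operatorname{tr}K)\,\mathrm dm.$$

This proves (3.3). The other statements follow from Theorem 3.1, since $\operatorname{tr}K=\tau$ almost everywhere by Lemma 2.1. □

## 4 Effective limits below the threshold

At and below the threshold, no restriction on the memory remains.

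**Theorem 4.1.** *Let $d\ge3$. If $X$ has a hidden model with $K\le I$ and $\operatorname{tr}K\le d-1$ almost everywhere, then $X$ is an effective limit.*

The hidden component may be infinite-dimensional and may jump. We approximate $Y$ by a diffusion in some $\mathbb R^n$, and that diffusion by a motion on a network of planes of dimension at most $d-1$. We then project the network to $\mathbb R^d$ and perforate it to remove the intersections created by the projection.

### 4.1 Variational approximation

We identify $\mathbb R^n$ with the sequences in $\mathbb R^{\mathbb N}$ that vanish after the $n$-th entry, and let $\pi$ select the first $d$ entries. Let $\mathcal G$ be the countable $\mathbb Q$-algebra generated by $1$ and the arctangents of the coordinates. For a stationary, reversible, stochastically continuous Markov process on $\mathbb R^{\mathbb N}$, and for $g\in\mathcal G$ and integer $\lambda\ge1$, define

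$$J(g,\lambda)=\min_u\big\{\mathcal E(u)+\lambda\|u-g\|^2_{L^2(m)}\big\}=\lambda\|g\|^2_{L^2(m)}-\lambda^2\int_0^\infty e^{-\lambda t}\langle g,P_tg\rangle\,\mathrm dt. \tag{4.1}$$

We call the quantity being minimized the *cost* of $u$. We write $(m^k,J^k)\to(m,J)$ if $m^k\to m$ weakly and $J^k\to J$ pointwise. This convergence is metrizable. The next lemma is a form of the usual link between convergence of forms and of semigroups (compare [13]).

**Lemma 4.2.** *For such processes, $(m^k,J^k)\to(m,J)$ implies convergence of finite-dimensional distributions.*

*Proof.* The functions $t\mapsto\langle g,P^k_tg\rangle$ are bounded and monotone, and their Laplace transforms converge at the positive integers. By Helly's theorem, they converge for $t>0$ to the continuous function $\langle g,P_tg\rangle$. Polarization and $\|P_tg\|^2=\langle g,P_{2t}g\rangle$ then give

$$\|P_t^kg-g'\|_{L^2(m^k)}\to\|P_tg-g'\|_{L^2(m)},\qquad g,g'\in\mathcal G.$$

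The limit can be made arbitrarily small by the choice of $g'$. The Markov property and induction on $N$ now give the convergence of $\mathbb E\prod_{i\le N}g_i(Y^k_{t_i})$ for $g_i\in\mathcal G$. Since the marginals are tight, this suffices. □

Call a pair $(m,J)$ *attainable* if it is a limit of the pairs of processes $\iota^k(X^k)$, where $X^k$ solves an equation (1.1) and $\iota^k\colon\mathbb R^d\to\mathbb R^{\mathbb N}$ is continuous with $\pi\circ\iota^k=\mathrm{id}$. Limits of attainable pairs are attainable.

The following lemma passes from flat pieces to smooth potentials. Energies of this kind go back to [4, 19].

**Lemma 4.3.** *Let $\nu=\sum_i\nu_i$ be a probability measure on $\mathbb R^d$, with finitely many mutually singular terms. Assume that each $\nu_i$ has a bounded, compactly supported density on an affine subspace, with tangential gradient $\nabla_i$. There are probability measures $\mu^r\to\nu$ with smooth positive densities such that, for bounded Lipschitz $g$ and $\lambda>0$,*

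$$\lim_{r\to0}\min_v\int\big(|\nabla v|^2+\lambda(v-g)^2\big)\mathrm d\mu^r=\inf_{v\ \mathrm{Lipschitz}}\sum_i\int\big(|\nabla_iv|^2+\lambda(v-g)^2\big)\mathrm d\nu_i.$$

*Proof.* Let $\phi_r$ be an even mollifier supported in $B_r$, and put $\mu^r=(1-r)\,\nu*\phi_r+r\,\mathcal N(0,I)$. The minimizer $v$ on the left is bounded by $\|g\|_\infty$. Testing the right-hand side with $v*\phi_r$ and using Jensen's inequality proves the lower bound.

For the upper bound, fix a bounded Lipschitz $v$. Choose disjoint compact sets $C_i$, contained in the respective subspaces, with $\sum_i\nu_i(C_i)>1-\kappa$. Let $p_i$ be the orthogonal projection on the $i$-th subspace. Let $\chi_i$ be a $1/r$-Lipschitz cutoff equal to $1$ within distance $r$ of $C_i$ and to $0$ beyond distance $2r$. The functions

$$v_r=v+\sum_i\chi_i\,(v\circ p_i-v)$$

converge uniformly to $v$, and $\operatorname{Lip}v_r\le3\operatorname{Lip}v$ for small $r$. Within distance $r$ of $C_i$ we have $|\nabla v_r|=|\nabla_iv|\circ p_i$. By continuity of translations in $L^1$,

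$$\limsup_{r\to0}\int|\nabla v_r|^2\mathrm d\mu^r\le\sum_i\int|\nabla_iv|^2\mathrm d\nu_i+9\kappa(\operatorname{Lip}v)^2.$$

Since $\kappa$ is arbitrary, the lemma follows. □

### 4.2 Perforated networks

Let $n>d$. Let $\mathcal A$ be the convex set of positive semidefinite $n\times n$ matrices whose upper left $d\times d$ block is at most $I$ and has trace at most $d-1$. For a density $\rho$ and a matrix field $a$, set

$$J_{\rho,a}(g,\lambda)=\inf_{u\in\mathcal C_c^\infty(\mathbb R^n)}\int\big(\nabla u\cdot a\nabla u+\lambda(u-g)^2\big)\rho\,\mathrm dz. \tag{4.2}$$

**Proposition 4.4.** *Let $d\ge3$ and let $\Omega\subset\mathbb R^n$ be an open ball. Let $\rho$ be a probability density on $\Omega$ that is continuous and positive on $\bar\Omega$, and let $a\colon\bar\Omega\to\operatorname{int}\mathcal A$ be continuous. Then $(\rho\,\mathrm dz,J_{\rho,a})$ is attainable.*

*Proof. Step 1: decomposition of $a$.* Take a lattice $\Lambda=G\mathbb Z^n$, and call a subspace *rational* if it is spanned by lattice vectors. Choose $G$ so that

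$$\pi\text{ is injective on every rational subspace of dimension at most }d. \tag{4.3}$$

This excludes only countably many proper algebraic sets of matrices $G$.

If $\pi$ is injective on a subspace $U$, let $M_U=\sum_lv_l\otimes v_l$, where $(v_l)$ is a basis of $U$ with $(\pi v_l)$ orthonormal. Then $\nabla u\cdot M_U\nabla u$ is the squared gradient of $u$ along $U$, with lengths measured after projection to $\mathbb R^d$.

We claim that the closed convex hull of the $M_U$, over rational $U$ with $\dim U\le d-1$, is $\mathcal A$. Rational subspaces are dense, so the hull contains

$$\begin{pmatrix}I\\B\end{pmatrix}P\begin{pmatrix}I&B^\top\end{pmatrix} \tag{4.4}$$

for every matrix $B$ and every orthogonal projection $P$ of rank at most $d-1$. By convexity, it contains (4.4) whenever $0\le P\le I$ and $\operatorname{tr}P\le d-1$. It also contains $(e,sv)^{\otimes2}$ for $|e|=1$ and all $s$, so each $(0,v)^{\otimes2}$ is a recession direction. By the Schur complement, every element of $\mathcal A$ is a matrix (4.4) plus a sum of such directions. This proves the claim.

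The compact set $a(\bar\Omega)$ therefore lies in the interior of the convex hull of $\{M_U:U\in\mathcal U\}$, for a finite family $\mathcal U$ of such rational subspaces. Enlarge $\mathcal U$ so that each nonzero member contains a member of codimension one. The barycentric weights of maximal entropy give continuous functions $w_U>0$ on $\bar\Omega$ with

$$\sum_Uw_U=\rho,\qquad\sum_Uw_UM_U=\rho a. \tag{4.5}$$

*Step 2: the network.* For $\delta>0$, the set $U+\delta\Lambda$ is a locally finite union of parallel planes. Let $\omega_U^\delta$ be its surface measure, normalized to have mean density one. Then $\omega_U^\delta$ tends to Lebesgue measure as $\delta\to0$. Let $\Pi_i$ be the finitely many planes, over all $U\in\mathcal U$, that meet $\Omega$. Write $U_i$ for their directions and $k_i$ for their dimensions.

Say that $\Pi_i$ and $\Pi_j$ *cross* if $\pi$ is not injective on their affine span. By (4.3), this span then has dimension greater than $d$. Hence $\dim(U_i+U_j)\ge d$ and $\pi(U_i+U_j)=\mathbb R^d$. So $L_{ij}=\pi\Pi_i\cap\pi\Pi_j$ has codimension $d-k_j$ in $\pi\Pi_i$.

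Choose $\xi\in\mathbb R^d$ that is not orthogonal to any $L_{ij}$ of positive dimension. Choose disjoint closed intervals $\Theta_i\subset\mathbb R/\mathbb Z$ of positive length. For $\eta>0$ and each crossing pair, ordered so that $k_i\ge k_j$, perforate as follows.

- If $k_j\le d-2$, remove from $\Pi_i$ the points $z$ with $\operatorname{dist}(\pi z,L_{ij})<\eta$.
- If $k_i=k_j=d-1$, remove from $\Pi_i$ the points with $\operatorname{dist}(\pi z,L_{ij})<\eta$ and $\xi\cdot\pi z/\eta\notin\Theta_i$. Do the same for $\Pi_j$, using $\Theta_j$.

In the second case $\dim L_{ij}=d-2\ge1$. This is where $d\ge3$ is needed.

Let $T_i^\eta$ be what remains of $\Pi_i\cap\bar\Omega$. For a crossing pair, the compact sets $\pi T_i^\eta$ and $\pi T_j^\eta$ are disjoint. For any other pair, $\pi$ is injective on the affine span. So $\pi$ is injective on $\bigcup_iT_i^\eta$, with a Lipschitz inverse. Extend this inverse to a Lipschitz map $\iota\colon\mathbb R^d\to\mathbb R^n$ with $\pi\circ\iota=\mathrm{id}$.

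Define $m^{\delta,\eta}=\sum_iw_{U_i}\,\omega^\delta_{U_i}|_{T_i^\eta}$ and

$$J^{\delta,\eta}(g,\lambda)=\inf_{u\ \mathrm{Lipschitz}}\sum_i\int_{T_i^\eta}\big(\nabla u\cdot M_{U_i}\nabla u+\lambda(u-g)^2\big)w_{U_i}\,\mathrm d\omega_{U_i}^\delta. \tag{4.6}$$

Apply Lemma 4.3 to the projected measure and to $g\circ\iota$. It shows that $(m^{\delta,\eta},J^{\delta,\eta})$, divided by the total mass, is attainable.

Let $\eta\to0$ and then $\delta\to0$. By (4.5), the measures converge to $\rho\,\mathrm dz$. Testing with a fixed smooth $u$ shows that the iterated upper limit of $J^{\delta,\eta}$ is at most $J_{\rho,a}$. It remains to prove the matching lower bound.

*Step 3: the limit $\eta\to0$.* Take almost minimizers $u^\eta$ with $|u^\eta|\le\|g\|_\infty$, along a sequence realizing the lower limit. Let $B_i\subset\Pi_i$ be the union of the subspaces $\Pi_i\cap\pi^{-1}L_{ij}$ around which $\Pi_i$ was perforated. Along a subsequence, $u^\eta\to u_i$ weakly in $H^1_{\rm loc}((\Pi_i\cap\Omega)\setminus B_i)$ for each $i$. The total cost of the $u_i$ is at most $\liminf_\eta J^{\delta,\eta}$.

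We check that $u_i\in H^1(\Pi_i\cap\Omega)$. Subspaces of codimension at least two are removable. So consider one of the subspaces forming $B_i$, say $L$, of codimension one, and a small ball $L'\subset L\cap\Omega$ away from the others. Choose $v\in U_i$ transverse to $L$ with $\xi\cdot\pi v=0$. For $z$ in

$$L^\eta=\{z\in L':\xi\cdot\pi z/\eta\in\Theta_i\}$$

and small $s$, the segment from $z-sv$ to $z+sv$ is not perforated. Therefore

$$\int_{L^\eta}|u^\eta(z+sv)-u^\eta(z-sv)|^2\,\mathrm dz\le Cs.$$

For fixed $s$ the traces converge strongly in $L^2(L')$, while $\mathbf 1_{L^\eta}$ converges weakly-$*$ to $|\Theta_i|>0$. Letting $\eta\to0$ and then $s\to0$ shows that $u_i$ has no jump across $L$.

Next, let $\Pi_l\subset\Pi_i$ have codimension one. We claim that $\Pi_l\not\subset B_i$. Otherwise $\pi\Pi_l\subset\pi\Pi_j$ for some $\Pi_j$ crossing $\Pi_i$. For $z\in\Pi_l\cap\delta\Lambda$, condition (4.3) makes $\pi$ injective on the affine span of $\Pi_j\cup\{z\}$, so $z\in\Pi_j$. These points span $\Pi_l$, so $\Pi_l\subset\Pi_j$. The span of $\Pi_i\cup\Pi_j$ then has dimension at most $k_j+1\le d$, a contradiction.

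Thus almost every point of $\Pi_l\cap\Omega$ has, for small $\eta$, an unperforated neighbourhood in both planes. It follows that $u_l$ is the trace of $u_i$.

*Step 4: the limit $\delta\to0$.* The functions $u_i$ define bounded functions $u_U^\delta$ on $(U+\delta\Lambda)\cap\Omega$. Along a subsequence realizing the lower limit, $u_U^\delta\,\omega_U^\delta$ converges weakly to $u_U\,\mathrm dz$ for each $U$. Integration by parts along the planes identifies the weak limits of the tangential derivatives with the derivatives of $u_U$ along $U$. By lower semicontinuity, these belong to $L^2(\Omega)$ and

$$\sum_U\int_\Omega\big(\nabla u_U\cdot M_U\nabla u_U+\lambda(u_U-g)^2\big)w_U\,\mathrm dz\le\liminf_{\delta\to0}\liminf_{\eta\to0}J^{\delta,\eta}. \tag{4.7}$$

Let $U'\subset U$ be members of $\mathcal U$, with $U'$ of codimension one, and pick $v\in(\Lambda\cap U)\setminus U'$. The measure $\omega_U^\delta$ is the average over $s\in[0,1]$ of the translates of $\omega_{U'}^\delta$ by $s\delta v$. For $\psi\in\mathcal C_c^\infty(\Omega)$, the trace identity of Step 3 gives

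$$\Big|\int\psi u_U^\delta\,\mathrm d\omega_U^\delta-\int\psi u_{U'}^\delta\,\mathrm d\omega_{U'}^\delta\Big|\le\delta\int|\partial_v(\psi u_U^\delta)|\,\mathrm d\omega_U^\delta\le C\delta. \tag{4.8}$$

So $u_U=u_{U'}$. Descending to $\{0\}$, all the $u_U$ coincide with one function $u$. Since $\rho a$ is uniformly positive definite, (4.5) gives $u\in H^1(\Omega)$. Smooth functions are dense in this space, so the left-hand side of (4.7) is at least $J_{\rho,a}$. □

### 4.3 General hidden models

*Proof of Theorem 4.1.* Choose bounded functions $h_{d+1},h_{d+2},\dots$ that are dense in the domain of $\mathcal E$. They generate the Borel $\sigma$-field modulo null sets. We may therefore replace $Y$ by $(X,h_{d+1}(Y),h_{d+2}(Y),\dots)$, which takes values in $\mathbb R^{\mathbb N}$. By Lemma 4.2 and the tightness following (2.3), it suffices to show that its pair $(m,J)$ is attainable.

Fix $n>d$, and let $\Phi$ select the first $n$ coordinates. Define matrix-valued measures $A_t$ on $\mathbb R^n$ by

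$$\int\psi\,\mathrm dA_t=\frac1{2t}\,\mathbb E\Big[(D_t\Phi)^{\otimes2}\int_0^1\psi\big(\Phi(Y_0)+sD_t\Phi\big)\,\mathrm ds\Big].$$

Their masses are bounded. Let $A$ be a vague limit along some sequence $t\to0$. It has three properties.

(a) If $u$ is bounded and $\mathcal C^1$, with gradient vanishing at infinity, then $\mathcal E(u\circ\Phi)\le\int\nabla u\cdot\mathrm dA\,\nabla u$. Indeed, the Cauchy–Schwarz inequality along segments gives this for $\mathcal E_t$ and $A_t$.

(b) For $d<i\le n$ we have $A_{ii}(\mathbb R^n)\le\mathcal E(h_i)$, by (2.1).

(c) The upper left block of $A$ is the image of $Km$ under $\Phi$. In this block, for $\psi\in\mathcal C_c$, the inner integral may be replaced by $\psi(\Phi(Y_0))$, by stochastic continuity and the fourth moment bound. Lemma 2.1 then applies.

Let $G_n$ be the centred Gaussian density with covariance $n^{-2}I$, and set

$$\rho=(\Phi_\#m)*G_n,\qquad a=(A*G_n)/\rho.$$

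By (c) and the hypothesis on $K$, the continuous field $a$ takes values in $\mathcal A$. Fix $a_0\in\operatorname{int}\mathcal A$. Proposition 4.4 applies on $B_R$ to the normalized restriction of $\rho$ and the field $(1-R^{-1})a+R^{-1}a_0$.

As $R\to\infty$, the resulting pairs converge to $(\rho\,\mathrm dz,J_{\rho,a})$. The upper bound follows from a fixed test function. For the lower bound, multiply a uniformly bounded almost minimizer by a cutoff supported in $B_R$, equal to $1$ on $B_{R/2}$, with gradient $O(1/R)$. This adds $o(1)$ to the cost, since $\rho$ and $\rho a$ are integrable. Hence $(\rho\,\mathrm dz,J_{\rho,a})$ is attainable.

Now let $n\to\infty$, so that $\rho\,\mathrm dz\to m$. For $u\in\mathcal C_c^\infty(\mathbb R^n)$, test (4.1) with $(u*G_n)\circ\Phi$. Property (a) and Jensen's inequality give

$$J(g,\lambda)^{1/2}\le J_{\rho,a}(g,\lambda)^{1/2}+O(1/n).$$

Conversely, test (4.2) with the coordinate $z_i$, cut off at infinity. For fixed $i>d$, property (b) gives

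$$\limsup_{n\to\infty}J_{\rho,a}(g,\lambda)\le\mathcal E(h_i)+\lambda\|h_i-g\|^2_{L^2(m)}.$$

The infimum over $i$ is $J(g,\lambda)$ by density. Thus $(m,J)$ is attainable. □

*Example 1.* Consider finitely many Brownian particles in $\mathbb R^d$, $d\ge3$, with any smooth interaction and confinement, in equilibrium at temperature $\sigma'\le(1-1/d)\sigma$. The path of one tagged particle has $K=(\sigma'/\sigma)I$. It is therefore a limit of paths of a single particle in a static potential at temperature $\sigma$.

## 5 Examples

### 5.1 Ornstein–Uhlenbeck processes

For Gaussian processes, Theorems 3.1 and 4.1 combine into a complete classification.

**Theorem 5.1.** *Let $d\ge3$, and let $X$ be a continuous, centred, stationary Gaussian process with $R(t)=\mathbb E[X_t\otimes X_0]$. Then $X$ is an effective limit if and only if both of the following hold.*

*(i) There is a finite measure $\mathsf N$ on $[0,\infty)$, with values in the positive semidefinite matrices, such that*

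$$R(t)=\int e^{-\lambda|t|}\,\mathsf N(\mathrm d\lambda),\qquad\Sigma:=\int\lambda\,\mathsf N(\mathrm d\lambda)\le\sigma I.$$

*(ii) The process $X$ is Markov, or $\operatorname{tr}\Sigma\le(d-1)\sigma$.*

*Proof.* Let $X$ be an effective limit. The spectral theorem for its hidden model gives $\mathsf N$, and $\Sigma=\int K\,\mathrm dm\le I$.

The covariance of $X_t-X_{t-\Delta}$ and $X_s-X_{s-\Delta}$, divided by $\Delta$, is bounded. It tends to zero with $\Delta$ for $s\ne t$, since $R$ is smooth away from $0$. By Wick's formula and dominated convergence, the variance of (1.3) tends to zero. So $X$ has constant diffusion matrix $\Sigma$.

Suppose $\operatorname{tr}\Sigma>d-1$. By Corollary 3.2, $X$ has a model with at most $N<\infty$ hidden states. For a finite linear combination $\ell$ of the coordinates of $X_t$, $t\ge0$, let $\check\ell$ be its time reflection. If $X$ is not Markov, the symmetric form $\mathbb E[\check\ell\ell']$ does not vanish on the combinations uncorrelated with $X_0$. So one of them has variance $1$ and $r=\mathbb E[\check\ell\ell]\ne0$.

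Let $\mathrm{He}_j$ be the Hermite polynomials and $q_j(Y_0)=\mathbb E[\mathrm{He}_j(\ell)\mid Y_0]$. The pair $(\check\ell,\ell)$ is independent of $X_0$. By the Markov property and reversibility of $Y$,

$$\delta_{jk}\,j!\,r^j=\mathbb E[\mathrm{He}_j(\check\ell)\mathrm{He}_k(\ell)\mid X_0]=\mathbb E[q_j(Y_0)q_k(Y_0)\mid X_0],\qquad0\le j,k\le N.$$

The matrix on the left has rank $N+1$, and the matrix on the right has rank at most $N$. This contradiction proves (ii).

Conversely, assume (i) and $\operatorname{tr}\Sigma\le d-1$. Replace $\lambda$ by $\min\{\lfloor k\lambda\rfloor/k,k\}$ in the formula for $R$. The corresponding process is a finite sum of independent Ornstein–Uhlenbeck processes, one of which may be constant in time. The summands provide a hidden model with $K\le\Sigma$, so Theorem 4.1 applies. As $k\to\infty$ these processes converge to $X$, and the set of effective limits is closed.

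Finally, assume (i), with $X$ Markov and $\operatorname{tr}\Sigma>d-1$. Then $\Sigma$ and $R(0)$ are positive definite, and

$$\mathrm dX_t=-\Sigma R(0)^{-1}X_t\,\mathrm dt+\sqrt{2\Sigma}\,\mathrm dW_t.$$

In an orthonormal eigenbasis of $\Sigma$, take $V^\varepsilon(x)=\frac12x\cdot R(0)^{-1}x+\sum_ic_i\cos(x_i/\varepsilon)$. Periodic homogenization [17] gives (1.2) with $K$ diagonal and

$$K_{ii}=(2\pi)^2\Big(\int_0^{2\pi}e^{c_i\cos y}\,\mathrm dy\int_0^{2\pi}e^{-c_i\cos y}\,\mathrm dy\Big)^{-1}.$$

This takes every value in $(0,1]$, so we can arrange $K=\Sigma$. □

The sum of two independent, nondegenerate, isotropic Ornstein–Uhlenbeck processes with different rates is not Markov. For $d\ge3$, it is therefore an effective limit exactly when its diffusion coefficient is at most $(1-1/d)\sigma$.

### 5.2 Finitely many hidden states

Memory can persist above the threshold. In particular, for $d\ge3$ the constant $c_d$ cannot exceed $1/2$.

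**Proposition 5.2.** *Let $d\ge3$, $N\ge2$ and $0<\gamma<1/N$. There is an effective limit with constant diffusion matrix $\sigma\operatorname{diag}(1,\dots,1,\gamma)$ that has no model with fewer than $N$ hidden states.*

*Proof.* Let $K=\operatorname{diag}(1,\dots,1,\gamma)$. Choose $i$ uniformly in $\{1,\dots,N\}$, and let $X$ be the stationary reflected Brownian motion in $\Omega_i=(0,i)^d$ with diffusion matrix $K$. Both the past and the future determine $i$, so in any hidden model $i$ is a function of $Y_0$. Thus $N$ states are needed above $\Omega_1$. We show that the pair of the Markov process $(X,i)$ is attainable.

Write $x=(x',x_d)$. Choose disjoint closed intervals $\Theta_i\subset\mathbb R/\mathbb Z$ of length $\gamma'\in(\gamma,1/N)$, and put $w_i(x)=(\gamma/\gamma')\mathbf 1_{\{x_1/\varepsilon\in\Theta_i\}}$. Phase $i$ lives in $\bar\Omega_i$, has overall weight $1/(N|\Omega_i|)$, and has two parts:

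- slabs, carrying the measure $w_i\,\mathrm dx$;
- sheets $\{x_d\in\delta(\mathbb Z+i/N)\}$, carrying the surface density $\delta(1-w_i)$.

For $s<1/4$, remove from all sheets the open cubes of side $2s\eta$ centred at $x'\in\eta\mathbb Z^{d-1}$. From the slabs of phase $i$, remove the points at distance less than $\eta$ from the hyperplanes of the other phases, except where $x'$ lies in the concentric closed cubes of side $s\eta$. The phases now have disjoint compact supports. Lemma 4.3 applies, with $\iota(x)=(x,i)$ on phase $i$, and the minimization splits over the phases.

Let $\eta$, $s$, $\delta$ and $\varepsilon$ tend to zero, in this order. The measures converge to the law of $(X_0,i)$, and smooth test functions give the upper bound on the cost. For the lower bound, fix $i$ and take bounded almost minimizers.

As $\eta\to0$, the limit in the slabs has no jumps, by the segment argument of Step 3 above with $v=e_d$. On the sheets, extend the function into each interior hole from the surrounding cubic annulus. By scaling, this multiplies the energy by at most a constant independent of $s$ and $\eta$. The holes occupy a fraction $O(s)$ of the area, so their contribution to the weak limit of the gradients has $L^2$ norm $O(\sqrt s)$. The limit on each sheet is therefore in $H^1$, at an additional cost $O(\sqrt s)$. Inside the slabs of its own phase it equals their trace, because both converge strongly in $L^2_{\rm loc}$ and they agree off the holes.

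Let $s\to0$ and then $\delta\to0$. As in (4.8), the limits on slabs and sheets combine into one bounded function $u^\varepsilon$, whose cost is

$$\int_{\Omega_i}\big(|\nabla'u^\varepsilon|^2+w_i(\partial_du^\varepsilon)^2+\lambda(u^\varepsilon-g)^2\big)\,\mathrm dx.$$

Let $u$ be a weak limit as $\varepsilon\to0$. The function $w_i-\gamma$ is the $x_1$-derivative of a function of size $O(\varepsilon)$, and $\partial_1u^\varepsilon$ is bounded in $L^2$. Hence $w_iu^\varepsilon\rightharpoonup\gamma u$, and so $w_i\partial_du^\varepsilon\rightharpoonup\gamma\,\partial_du$. Passing to the limit in $w_iq^2\ge2w_iq\psi-w_i\psi^2$, with $q=\partial_du^\varepsilon$, and optimizing over smooth $\psi$ gives

$$\liminf_{\varepsilon\to0}\int_{\Omega_i}w_i(\partial_du^\varepsilon)^2\,\mathrm dx\ge\gamma\int_{\Omega_i}(\partial_du)^2\,\mathrm dx.$$

Thus $u\in H^1(\Omega_i)$, and the limiting cost is at least $\int_{\Omega_i}(\nabla u\cdot K\nabla u+\lambda(u-g)^2)\,\mathrm dx$. This is the required lower bound, and Lemma 4.2 completes the proof. □
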